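\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\SUB}{\textup{SUB}}
\newcommand{\MAX}{\textup{MAX}}
\newcommand{\BQP}{\textup{BQP}}
\newcommand{\val}{\textup{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Hardness of linear optimization\\ over subgraph isomorphism polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a graph on $n$ vertices.
The convex hull of the copies of $H$ in $K_n$ is a projection of the Young polytope $P((n-2,2))$.
Let $\delta(H)$ be the least number of vertices whose removal from $H$, or from its complement, leaves a graph of maximum degree at most~1.
For bounded $\delta(H)$, linear optimization over this polytope with polynomially bounded integer weights takes randomized polynomial time.
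In 1982, Papadimitriou and Yannakakis proved that the problem is NP-hard for trees with $\delta(H)\ge n^{\varepsilon}$.

We prove NP-hardness, under nonuniform Turing reductions, for all graphs with $\delta(H)\ge n^{\varepsilon}$, where $\varepsilon>0$ is fixed.
In particular, this covers all regular graphs except the edgeless graph, the perfect matching, and their complements.
\end{abstract}

Let $H$ be a graph with the vertex set $[n]$.
A graph on $[n]$ that is isomorphic to $H$ is called a \emph{copy} of $H$.
\emph{The subgraph isomorphism polytope} of $H$ is the convex hull of the set
\[
\SUB(H)\subset\{0,1\}^{\binom n2}
\]
of the characteristic vectors of all copies.
By $\MAX(H)$ we denote the problem of computing the maximum of a given integer linear function on $\SUB(H)$.
This is the quadratic assignment problem in which one of the two matrices is fixed to be the adjacency matrix of $H$.
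The weighted matching problem, the traveling salesman problem, the bisection problem, and the densest subgraph problem are particular cases.

Orbit polytopes of this kind were considered by Barvinok and Vershik~\cite{BV} and by Onn~\cite{Onn93}.
Each $\SUB(H)$ is a projection of the Young polytope $\phi_n=P((n-2,2))$, whose vertices are the matrices of the permutations of edges of $K_n$ induced by permutations of vertices.
Optimization over $\phi_n$ is hard: it contains the subgraph isomorphism problem~\cite{Onn09}, and the Boolean quadratic polytope $\BQP(k)$ is a face of $\phi_{2k}$~\cite{Maks}.
We ask which of the projections $\SUB(H)$ retain this hardness.

Denote by $\delta(H)$ the least size of a set $S$ of vertices such that $H-S$ or its complement has maximum degree at most~1.
The following statement is essentially known.

\begin{theorem}[cf.~\cite{PY,MVV,JM}]
\label{thm:easy}
For graphs with bounded $\delta(H)$ and polynomially bounded weights, $\MAX(H)$ is solvable in randomized polynomial time.
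\end{theorem}

In the opposite direction, Papadimitriou and Yannakakis~\cite{PY} proved NP-hardness for efficiently generated families of trees with $\delta(H)\ge n^\varepsilon$.
Kirkpatrick and Hell~\cite{KH} treated disjoint unions of copies of a fixed graph.
Jansen and Marx~\cite{JM} classified the unweighted subgraph problem for hereditary classes of patterns.
In a hereditary class, Ramsey's theorem allows one to replace $H$ by a convenient induced subgraph.
For an individual graph this is not possible: the graph may contain many other structures, and each of them may appear in an optimal solution.

We say that $H$ is \emph{$c$-hard} if the satisfiability of 3-CNF formulas of length at most $n^c$ is decided by a Boolean circuit of size $n^{O(1)}$ with oracle gates for $\MAX(H)$, all weights being bounded by $n^{O(1)}$.
The circuit may depend on $H$.
The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute throughout the paper.

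\begin{theorem}
\label{thm:main}
For every $\varepsilon>0$ there exist $c>0$ and $n_0$ such that every graph $H$ on $n\ge n_0$ vertices with $\delta(H)\ge n^\varepsilon$ is $c$-hard.
\end{theorem}

We make no claim about sequences of graphs for which $\delta(H)$ is unbounded but is $n^{o(1)}$.
For regular graphs and for hereditary classes the two theorems leave no gap.

\begin{theorem}
\label{thm:cor}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and consider polynomially bounded weights.

\textup{(a)} For each large $n$, let $H_n$ be any regular graph on $n$ vertices whose degree is not $0$, $1$, $n-2$, or $n-1$.
Then the problems $\MAX(H_n)$ have no circuits of polynomial size.

\textup{(b)} For a class of graphs closed under taking induced subgraphs, $\MAX(H)$ is solvable in randomized polynomial time if and only if $\delta$ is bounded on the class.
\end{theorem}

Theorem~\ref{thm:main} follows from three lemmas.
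For a set $A$ of vertices of $H$, let $e(A)$ be the number of edges inside $A$, and call $2e(A)/|A|^2$ the \emph{density} of $A$.
In the lemmas, $C$ is a sufficiently large absolute constant, $c>0$ is fixed, $n$ is sufficiently large in terms of $c$, and $t=2\lceil n^{Cc}\rceil\le n$.

\begin{lemma}
\label{lem:dense}
If some set of $t$ vertices has density in $[0.01,0.99]$, then $H$ is $c$-hard.
\end{lemma}

\begin{lemma}
\label{lem:middle}
If every set of $t$ vertices has density less than $0.01$, and $e(A)>t^{22}|A|$ for some set $A$, then $H$ is $c$-hard.
\end{lemma}

\begin{lemma}
\label{lem:sparse}
If $e(A)\le t^{22}|A|$ for all $A$, and $\delta(H)\ge t^{C}$, then $H$ is $c$-hard.
\end{lemma}

In Lemmas~\ref{lem:middle} and~\ref{lem:sparse} we find a hard problem on a face of $\SUB(H)$.
In Lemma~\ref{lem:dense} we do not describe the optimal copies at all.
We show that a suitable random objective has a large family of almost optimal copies, whose value depends cubically on the choice of the copy when the objective is perturbed.
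A small perturbation then encodes the label cover problem, whose hardness we take from Dinur and Steurer~\cite{DS}.
The conditioning argument in Proposition~\ref{prop:lc} is the correlation rounding of~\cite{BRS,RT}.
The choice of a subgraph in Lemma~\ref{lem:middle} follows Erd\H{o}s and Simonovits~\cite{ES}.
The idea that matching constraints become hard as soon as a value can be copied, which underlies Proposition~\ref{prop:switch}, is familiar from~\cite{Feder}.

\section{Proofs}

A formula of length at most $n^c$ can be transformed in polynomial time into an instance of each of the following three problems.
We fix a common bound $k$ on the sizes of these instances, $n^c\le k\le n^{O(c)}$.

1) The vertex cover problem for a graph on $[k]$.

2) Positive one-in-three satisfiability~\cite{Schaefer} with at most $k$ clauses: each clause is a triple of variables, exactly one of which must be true.

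3) The label cover problem.
An instance is a bipartite multigraph $(U,V,E)$ without isolated vertices, $|E|\le k$, with maps $\pi_e\colon[k]\to[k]$, $e\in E$.
Its value $\val$ is the largest fraction of edges $e=uv$ with $\pi_e(\ell(u))=\ell(v)$, over all labelings $\ell\colon U\cup V\to[k]$.
By~\cite{DS}, for every constant $a$ there is a polynomial reduction that takes a formula of length $l$ to an instance of value $1$ if the formula is satisfiable, and of value at most $(\ln l)^{-a}$ otherwise.
We pad the formula to length $\lceil n^c\rceil$ and take $a=1000$.

\medskip
We begin with the dense case and assume the hypothesis of Lemma~\ref{lem:dense}.
The entries of the adjacency matrix are denoted by $H(a,b)$.
Put
\[
r=\lceil\ln^3n\rceil,\quad m=6k^9r^{40},\quad
\rho=\frac1{k\,m(m-1)(m-2)},\quad N=\rho^{-10},\quad N'=\rho^{-7}.
\]
Since $N=n^{O(c)}$, we may assume that $t\ge4N$.

Fix $2m$ vertices $u_1,u_1',\dots,u_m,u_m'$ of $K_n$.
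A \emph{placement} $\sigma$ is an injection of these vertices into $H$.
Each vertex $a$ of $H$ outside the image of $\sigma$ has a \emph{pattern} $a^\sigma\in\{0,\pm1\}^m$, where
$a^\sigma_j=H(a,\sigma u_j)-H(a,\sigma u'_j)$.
A \emph{client} is a vector $w\in\R^m$ with $\|w\|_1\le r$.
For a list $W$ of at most $2N$ clients, let
\[
\Phi_\sigma(W)=\max\sum_{w\in W}\langle w,a(w)^\sigma\rangle,
\]
where the maximum is over all assignments of distinct vertices $a(w)$ to the clients.
Give each client $w$ its own new vertex $v$ of $K_n$, put the weights $w_j$ and $-w_j$ on $vu_j$ and $vu_j'$, and put zero on all other edges.
Then the maximum weight of a copy of $H$ is $\max_\sigma\Phi_\sigma(W)$.

We write $+$ for the concatenation of lists and put
\[
g_\sigma(w\mid W)=\Phi_\sigma(W+w)-\Phi_\sigma(W).
\]
Clearly, $|g_\sigma|\le r$ and $g_\sigma(w\mid W)=\max_a(\langle w,a^\sigma\rangle-p_a)$, where $p_a$ is the loss in $\Phi_\sigma(W)$ caused by forbidding the vertex $a$.
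The value of an assignment problem is a submodular function of the set of clients~\cite{Shapley}:
\begin{equation}
\label{eq:sub}
g_\sigma(w\mid W+A)\le g_\sigma(w\mid W).
\end{equation}
(Adding $r$ to all the values $\langle w,a^\sigma\rangle$ gives the usual nonnegative form of the problem.)
For $x\in\{\pm1\}^m$, let $x\sigma$ be obtained from $\sigma$ by exchanging the images of $u_j$ and $u_j'$ whenever $x_j=-1$.
With coordinatewise products, $\Phi_{x\sigma}(W)=\Phi_\sigma(xW)$.

A \emph{random client} $w$ is obtained as follows.
Choose independently and uniformly a tuple $(j_1,\dots,j_r)$ of distinct indices, a vector $\xi\in[-1,1]^r$, and a number $\lambda\in[0,1]$.
Put $w_{j_i}=\lambda\xi_i$, and let the other coordinates be zero.
The client keeps the \emph{marked triple} $S=(j_1,j_2,j_3)$.
Let $\psi_\sigma(i)$ be the expectation of $\Phi_\sigma$ for $i$ independent random clients.
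The distribution of a client is invariant under changes of signs, so $\psi_{x\sigma}=\psi_\sigma$.
By~\eqref{eq:sub}, $\psi_\sigma$ is concave.
From now on, $W$ consists of $N$ independent random clients and $w$ is one more.

\begin{proposition}
\label{prop:stable}
Let $\sigma$ be a placement, $1\le d\le N/2$, and $N^{-1/2}\le\alpha\le1/4$. Then
\begin{gather}
2\psi_\sigma(N)-\psi_\sigma(N-d)\le\psi_\sigma(N+d)+O(rd^2/N+r\sqrt N),\label{eq:semi}\\
\E_W\sup_{|A|\le\alpha N}\E_w\bigl[g_\sigma(w\mid W)-g_\sigma(w\mid W+A)\bigr]=O(r\sqrt\alpha).\label{eq:stable}
\end{gather}
\end{proposition}

\begin{proof}
Sort $l$ random clients by decreasing $\lambda$.
The $i$-th value of $\lambda$ differs from $\lambda^l_i=\max(1-i/l,0)$ by $O(l^{-1/2})$ on average, and the other parameters of the clients remain independent.
Zero clients do not change $\Phi_\sigma$.
Hence $\psi_\sigma(l)=\Psi(\lambda^l)+O(r\sqrt N)$, where $\Psi$ is the expectation of $\Phi_\sigma$ for $2N$ clients with prescribed values of $\lambda$.
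The function $\Psi$ is convex and $r$-Lipschitz in the $\ell_1$-norm.
The coordinates of $\lambda^{N+d}+\lambda^{N-d}-2\lambda^N$ are $O(d^2/N^2)$ for $i\le N-d$, are $O(d/N)$ for the next $2d$ indices, and vanish afterwards.
So the $\ell_1$-norm of this vector is $O(d^2/N)$, and~\eqref{eq:semi} follows.

Now let $B$ consist of $d=\lfloor\sqrt\alpha N\rfloor$ new random clients.
By~\eqref{eq:sub},
\[
d\,\E_wg_\sigma(w\mid W+A)\ge\E_B\Phi_\sigma(W+A+B)-\Phi_\sigma(W+A)
\ge\E_B\Phi_\sigma(W+B)-\Phi_\sigma(W)-2r\alpha N.
\]
The last expression does not depend on $A$, and its expectation is $\psi_\sigma(N+d)-\psi_\sigma(N)-2r\alpha N$.
By concavity, $d\,\E g_\sigma(w\mid W)\le\psi_\sigma(N)-\psi_\sigma(N-d)$.
Subtracting and applying~\eqref{eq:semi}, we get~\eqref{eq:stable}.
\end{proof}

Let $\sigma^*$ maximize $\psi_\sigma(N+N')$, and denote the maximum by $\psi^*$.
For a client $w$ with the marked triple $S$, put
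\[
\Theta(w,W)=\frac18\sum_x x_S\,g_{x\sigma^*}(w\mid W),\qquad x_S=\prod_{j\in S}x_j,
\]
where $x$ runs over the eight sign vectors that are equal to $1$ outside $S$.

\begin{proposition}
\label{prop:cubic}
$\E|\Theta(w,W)|=\Omega(r^{-8})$.
\end{proposition}

\begin{proof}
First we show that $\psi^*=\Omega(N\sqrt r)$.
Let $a,a',b,b'$ be independent uniform vertices of the given $t$-set, and let $p$ be its density.
Write $H(a,b)=L+R$, where $L=p+f(a)+f(b)$, $f(a)=\E_bH(a,b)-p$, and $R$ has mean zero in each variable.
We have $0=H^2-H=L^2-L+R(H+L-1)$ and $|H+L-1|\le2$.
Multiplying by $f(a)f(b)$ and averaging, we get $2\|f\|_2^4\le2\|R\|_2\|f\|_2^2$.
Therefore
\[
p(1-p)=2\|f\|_2^2+\|R\|_2^2\le3\|R\|_2.
\]
The mean square of $H(a,b)-H(a,b')-H(a',b)+H(a',b')$ equals $4\|R\|_2^2$.
So this expression is nonzero with probability $\Omega(1)$, also when the four vertices are distinct.

Choose a placement $\sigma$ and two private vertices $a,a'$ for each of $N+N'$ clients at random in the $t$-set, without repetitions.
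Assign to each client the better of its two vertices.
By symmetry, the expected contribution of a client is $\frac12\E|\langle w,a^\sigma-a'^\sigma\rangle|$.
If the two patterns differ in $l$ coordinates of the support of $w$, Khintchine's inequality gives a contribution $\Omega(\sqrt l)=\Omega(l/\sqrt r)$.
As $\E l=\Omega(r)$, we obtain $\psi^*=\Omega(N\sqrt r)$.
Since $rN'=o(N)$, the same bound holds for $\psi_{\sigma^*}(N+1)$.

Fix $w$ and $W$.
Consider $G(x)=g_{x\sigma^*}(w\mid W)$ as a function of the $r$ signs on the support of $w$, the other signs being~$1$.
For $j$ in the support, put $f_j(x)=\partial G(x)/\partial w_j$.
Almost surely these derivatives exist, and $f_j(x)=x_j\,a(x)^{\sigma^*}_j\in\{0,\pm1\}$, where $a(x)$ is the vertex that $w$ receives in any optimal assignment for $x\sigma^*$.
The $N+1$ clients are exchangeable, hence
\begin{equation}
\label{eq:large}
\E\,\lambda\sum_j|\E_xf_j|\ \ge\ \E\sum_jw_j\,\E_xf_j=\frac{\psi_{\sigma^*}(N+1)}{N+1}=\Omega(\sqrt r).
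\end{equation}
On the other hand, $a(x)$ takes at most $n$ values.
For every vector $b$ we have
$\sum_jb_j\E_xf_j\le\E_x\max_a\sum_jb_jx_ja_j^{\sigma^*}\le\|b\|_2\sqrt{2\ln n}$.
Thus
\begin{equation}
\label{eq:small}
\sum_j(\E_xf_j)^2\le2\ln n.
\end{equation}

Let $D_if(x)$ be half the difference between $f(x)$ and the value obtained by reversing $x_i$.
The operator $1-D_i$ averages over $x_i$, so
\[
\E_x=\prod_i(1-D_i)=1-\sum_iD_i+\sum_{i<i'}D_iD_{i'}-\sum_{i<i'<i''}D_iD_{i'}D_{i''}\prod_{l>i''}(1-D_l).
\]
For an integer-valued $f$, the first three terms give values in $\frac14\Z$.
Hence the distance from $\E_xf$ to $\frac14\Z$ is at most $\sum_{|T|=3}\E_x|D_Tf|$, where $D_T=\prod_{i\in T}D_i$.
Every real $z$ satisfies $|z|\le8z^2+\operatorname{dist}(z,\frac14\Z)$.
Since $\ln n=o(\sqrt r)$, the relations~\eqref{eq:large} and~\eqref{eq:small} give
$\E\,\lambda\sum_{j,T}|D_Tf_j|\ge1$.
So there are positions $j$ and $T$ in the tuple of the client for which $\E\,\lambda|D_Tf_j|\ge r^{-4}$.

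Fix everything except the corresponding coordinate of $\xi$.
As a function of this coordinate, each $G(x)$ is convex with slopes in $\{0,\pm\lambda\}$.
Thus $D_TG(x)$ consists of at most $17$ linear pieces, and their slopes $\lambda D_Tf_j(x)$ are multiples of $\lambda/8$.
If the pieces with nonzero slope have total length $l$, the integral of $|D_TG(x)|$ is $\Omega(\lambda l^2)$.
We have $\E\lambda l\ge r^{-4}$ and $\E\lambda l^2\ge(\E\lambda l)^2$.
Therefore $\E|D_TG(x)|=\Omega(r^{-8})$.
By symmetry, $|D_TG(x)|$ has the same distribution as $|\Theta|$.
\end{proof}

Consider an instance of label cover.
Introduce two \emph{variables} $u,u'$ for each $u\in U$, and one variable for each $v\in V$.
Put $M=\lceil k^9/|E|\rceil\ge k^8$ and $Q=M|E|\le2k^9$.
Give $Md$ \emph{clones} to every variable whose vertex has degree $d$.
We get three classes of $Q$ clones each.
Choose a uniform edge $e=uv$ and independent uniform clones $i,i',j$ of $u,u',v$, and denote by $\mu$ the distribution of $S=(i,i',j)$.
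Each member of $S$ is uniform in its class.
Give every clone an independent uniform vector $y_i\in\{\pm1\}^k$, and put
\[
Y_S=\sum_{\ell\in[k]}y_i(\ell)\,y_{i'}(\ell)\,y_j(\pi_e\ell).
\]
(If several edges join $u$ and $v$, we average over them.)

\begin{proposition}
\label{prop:lc}
Let $\Lambda\ge1$, and let $\mathcal F$ be a fixed family of at most $e^{\Lambda Q}$ functions from triples to $[-1,1]$. Then
\[
\E_y\max_{F\in\mathcal F}\E_{S\sim\mu}\,Y_SF(S)=O(\Lambda\,\val^{1/6}+1/k).
\]
\end{proposition}

\begin{proof}
Let $F=F_y$ be the maximizer.
In each of $k^5$ rounds, choose an independent uniform clone of every variable and reveal its vector.
Let $Z_s$ consist of $F$ and of the data of the first $s$ rounds.
The conditional entropy of $y_i$ given $Z_s$, averaged over all clones, lies in $[0,k]$ and does not increase.
Fix $s<k^5$ for which it drops by at most $k^{-4}$ in the next round, and put $Z=Z_s$.
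For a clone $i$, the drop is the conditional mutual information between $y_i$ and the vectors revealed in that round.
It follows that
\[
\E_{S\sim\mu}\bigl[I(y_i;y_{i'},y_j\mid Z)+I(y_{i'};y_j\mid Z)\bigr]\le3k^{-4}.
\]
By Pinsker's inequality, the conditional distribution of $(y_i,y_{i'},y_j)$ is on average within total variation distance $O(k^{-2})$ of the product of its marginals.
Since $|Y_S|\le k$ and $F$ is determined by $Z$, we may replace each $y_i$ in $Y_S$ by $b_i=\E[y_i\mid Z]$ with an error $O(1/k)$.

For a variable $z$, let $P_z(\ell)$ be the average of $b_i(\ell)^2$ over its clones, and let $A_z=\sum_\ell P_z(\ell)$.
The bits of $y$ are independent, so Pinsker's inequality also gives
\[
\sum_i\E\|b_i\|_2^2\le2I(y;Z)\le2(\Lambda Q+3k^7)\le4\Lambda Q.
\]
Hence $\E A_u\le4\Lambda$ and $\E A_v\le4\Lambda$ for a random edge $uv$.

Fix $Z$ and $e=uv$.
The average of $b_{i'}b_{i'}^\top$ over the clones of $u'$ is dominated, in the semidefinite order, by the conditional expectation of the average of $y_{i'}y_{i'}^\top$.
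The expected Frobenius distance of the latter average from the identity is at most $k/\sqrt M\le k^{-3}$.
So the former matrix has norm at most $1+R$, where $R\ge0$ and $\E R\le k^{-3}$.
By the Cauchy--Schwarz inequality,
\[
\E_{i,i',j}\Bigl|\sum_\ell b_i(\ell)b_{i'}(\ell)b_j(\pi_e\ell)\Bigr|\le\sqrt{(1+R)T_e},
\qquad T_e=\sum_\ell P_u(\ell)P_v(\pi_e\ell).
\]
Note that $T_e\le A_u\le k$, and therefore $\E\sqrt{RT_e}\le1/k$.

It remains to estimate $\E\sqrt{T_e}$.
Choosing the label of each vertex $z$ with probabilities proportional to $P_z$, we see that $\E_e\,T_e/(A_uA_v)\le\val$, where $0/0=0$.
So the event $A_u,A_v\le X$ contributes at most $X\sqrt{\val}$.
Its complement has probability at most $8\Lambda/X$, and by the Cauchy--Schwarz inequality it contributes at most $\sqrt{4\Lambda\cdot8\Lambda/X}$.
Take $X=\val^{-1/3}$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma~\ref{lem:dense}}]
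Choose independently the list $W$, the vectors $y_i$, and a uniform injection of the clones into $[m]$.
We identify the clones with their images, which form a set $J$ of size at most $mr^{-40}$.
For a client $w$ with the marked triple $S$, put
\[
s(w)=\operatorname{sign}\Theta(w,W),\qquad h(w)=\mu(S)\,Y_S\,s(w)/k\in[-1,1],
\]
where $h(w)=0$ if $S$ is outside the support of $\mu$.
Then
\begin{equation}
\label{eq:tilt}
\E_w\,h(w)g_\sigma(w\mid W)=\rho\,\Gamma_\sigma,\quad
\Gamma_\sigma=\E_{S\sim\mu}Y_SF_\sigma(S),\quad
F_\sigma(S)=\E_w[s(w)g_\sigma(w\mid W)\mid S].
\end{equation}
Draw $2N'$ new random clients and keep each of them with probability $(1+h(w))/2$.
Let $W'$ be the resulting list, and let $\mathrm{OPT}=\max_\sigma\Phi_\sigma(W+W')$.
We estimate $\E\,\mathrm{OPT}$.
The parameters are chosen so that
\[
\zeta=rN'\sqrt{N'/N}+r\sqrt{Nm\ln n}=o(N'\rho r^{-8}).
\]

Suppose that the formula is not satisfiable.
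Let $W_i$ be the list of the first $i$ clients of $W$.
By~\eqref{eq:sub} and~\eqref{eq:tilt},
\begin{align*}
\Phi_\sigma(W+W')&\le\Phi_\sigma(W)+\sum_{w\in W'}g_\sigma(w\mid W)
=\Phi_\sigma(W)+N'\,\E_wg_\sigma(w\mid W)+N'\rho\,\Gamma_\sigma+X_\sigma,\\
N'\,\E_wg_\sigma(w\mid W)&\le\sum_{i=N-N'}^{N-1}\E_wg_\sigma(w\mid W_i)
=\Phi_\sigma(W)-\Phi_\sigma(W_{N-N'})+X'_\sigma.
\end{align*}
Here $X_\sigma$ and $X_\sigma'$ are sums of at most $N$ martingale differences of size $O(r)$.
The same is true of the deviation of $2\Phi_\sigma(W)-\Phi_\sigma(W_{N-N'})$ from its mean.
There are at most $n^{2m}$ placements, so by Azuma's inequality the maxima of these three quantities have expectation $O(\zeta)$.
Using~\eqref{eq:semi}, we get
\[
\E\,\mathrm{OPT}\le\psi^*+N'\rho\,\E\max_\sigma\Gamma_\sigma+O(\zeta).
\]
For fixed $W$ and a fixed injection, the functions $F_\sigma/r$ do not depend on $y$.
Proposition~\ref{prop:lc} with $\Lambda=12r^{41}$ and $\val\le(c\ln n)^{-1000}$ gives $\E\max_\sigma\Gamma_\sigma=o(r^{-8})$.
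Thus
\begin{equation}
\label{eq:no}
\E\,\mathrm{OPT}\le\psi^*+o(N'\rho r^{-8}).
\end{equation}

Now suppose that a labeling $\ell$ satisfies all edges, and put $\ell(u')=\ell(u)$.
Put $x_i=y_i(\ell(z))$ for each clone $i$ of a variable $z$, and $x_i=1$ for $i\notin J$.
The placement $\sigma=x\sigma^*$ is independent of $W$.
Add the clients of $W'$ one at a time and apply~\eqref{eq:sub} and~\eqref{eq:stable} with $\alpha=2N'/N$.
Together with the concavity of $\psi_{\sigma^*}$, this gives
\[
\E\,\mathrm{OPT}\ge\psi_{\sigma^*}(N)+N'\,\E\,(1+h(w))g_\sigma(w\mid W)-O(\zeta)
\ge\psi^*+N'\rho\,\E\Gamma_\sigma-O(\zeta).
\]
Given $x$ and the injection, the term of $Y_S$ with the index $\ell(u)$ equals $x_S$, and the other terms have mean zero.
Hence
\[
\E\Gamma_\sigma=\E\,s(w)\,x_S\,g_{x\sigma^*}(w\mid W).
\]
In this expectation $w$ is a random client, $J'=J\setminus S$ is a uniform subset of $[m]\setminus S$ of size $3Q-3$, and $x$ is uniform on $J$.
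Write $x=x'x''$, where $x'$ equals $1$ outside $S$ and $x''$ equals $1$ outside $J'$.
With $x'\sigma^*$ in place of $x\sigma^*$, the expectation would be exactly $\E|\Theta|$.
Let us show that this replacement changes it by $O(r^{-9})$.

The set $J'$ meets the support of $w$ with probability $O(r^{-39})$, so this event may be neglected.
Outside it, $x''w=w$, and $(w,J')$ is distributed as an independent pair conditioned on disjointness, an event of probability at least $1/2$.
For an independent pair, $(x'w,x'W)$ has the same distribution as $(w,W)$ and is independent of $x''$.
So it suffices to bound
\[
\E\,|g_{\sigma^*}(w\mid x''W)-g_{\sigma^*}(w\mid W)|
\]
for independent $w$, $W$, and $x''$.
By Markov's inequality, with probability at least $1-r^{-19}$ the lists $W$ and $x''W$ differ in at most $r^{-20}N$ clients.
Then they have a common extension, obtained from either of them by adding at most $r^{-20}N$ clients.
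Applying~\eqref{eq:sub} and~\eqref{eq:stable} to both lists, we get the bound $O(r^{-9})$.
By Proposition~\ref{prop:cubic},
\begin{equation}
\label{eq:yes}
\E\,\mathrm{OPT}\ge\psi^*+\Omega(N'\rho r^{-8}).
\end{equation}

The gap between~\eqref{eq:no} and~\eqref{eq:yes} exceeds $1$, and $|\mathrm{OPT}|\le rn$.
The circuit contains $H$, $\sigma^*$, and a threshold in the middle of the gap.
It computes $\Theta$ by solving assignment problems and estimates $\E\,\mathrm{OPT}$ from polynomially many samples.
Real numbers may be truncated to $O(\log n)$ bits: the optimum is Lipschitz in the weights, and the argument is valid for any function $s$ of $w$ and $W$ with $|s|\le1$ and $s\Theta\ge|\Theta|-1/n$.
Finally, we make the error probability exponentially small and fix the random bits.
\end{proof}

In the remaining two cases we work with faces.
To maximize a function $f$ on the face where another function $f'$ is maximal, it suffices to maximize $Xf'+f$ for a large $X$.
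If the coefficients are polynomially bounded integers, then $X$ is polynomially bounded.
Each reduction below uses this step a bounded number of times.
To \emph{pin} a set of pairs of vertices means to prescribe which of them are edges; this defines a face in one step.

\begin{proof}[\normalfont\textbf{Proof of Lemma~\ref{lem:middle}}]
We may assume that $t\ge2k^2$.
Say that a vertex \emph{sees} a set $Y$ if it is adjacent to at least $|Y|/20$ of its members.
If $|Y|\ge t/2$, then fewer than $t/2$ vertices see $Y$.
Indeed, $t/2$ such vertices and $t/2$ random vertices of $Y$ would span at least $t^2/160$ edges on average, contrary to the hypothesis.

Let $n^\theta=t$, and choose $A$ maximizing $e(A)/|A|^{1+\theta}$.
Then $e(A)\ge t^{21}|A|$.
If $X\subset A$ and $|X|\le|A|/t$, cover $A$ by $t$ sets of size at most $2|A|/t$ and add $X$ to each of them.
By the choice of $A$, the number of edges of $A$ meeting $X$ is at most
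\begin{equation}
\label{eq:robust}
t\,(4/t)^{1+\theta}e(A)\le e(A)/2.
\end{equation}

Let $N(a)$ be the set of neighbors of $a$ in $A$, and let $A_1=\{a\in A:|N(a)|\ge t^{20}\}$.
Let $A^+$ consist of $A$ and all vertices that see $N(a)$ for some $a\in A_1$.
Then $|A^+|\le t|A|$.
Include each vertex of $A^+$ in a set $B$ independently with probability $t^{-12}$.
For $a\in A_1$, let $f_a(v)$ be the fraction of $N(a)\cap B$ that is adjacent to $v$.
By the Chernoff bound, we can fix $B$ so that

1) $|B|\le2|A|/t^{11}$;

2) for $a\in A_1$ the set $N(a)\cap B$ is nonempty, and $f_a(v)<0.1$ unless $v$ sees $N(a)$;

3) two vertices whose neighborhoods differ in at least $t^{13}$ vertices of $A^+$ have different neighborhoods in $B$.

The \emph{type} of a vertex outside $B$, in $H$ or in any copy, is its neighborhood in $B$.
The vertices of $H$ of one type form a \emph{cell}.
By~2), the cell of $a\in A_1\setminus B$ lies in $A^+$ and has fewer than $t$ vertices.
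Two vertices $a,b\in A_1\setminus B$ are called \emph{close} if $b$ sees $N(a)$ or $a$ sees $N(b)$.
They are called \emph{impure} if the adjacency matrix is not constant on the product of their cells.
There are at most $t|A|$ close pairs.
By~3), at most $t^{14}$ vertices of $A^+$ have both a neighbor and a non-neighbor in the cell of $a$.
In an impure pair one cell contains such a vertex for the other, so there are at most $t^{15}|A|$ impure pairs.
Discard $A\setminus A_1$, the set $B$, and the at most $4|A|/t^2$ vertices that lie in more than $t^3$ close pairs or in more than $t^{17}$ impure pairs.

A \emph{block} is a set of $z=k^2+k$ vertices $a_i,a_i',a_{ij}$ ($i,j\in[k]$, $i\ne j$) without close or impure pairs, such that $a_{ij}$ is adjacent to $a_i$ and is not adjacent to $a_i',a_j,a_j'$.
We choose $L=\lfloor|A|/t^7\rfloor$ blocks one after another, each time discarding the block and all vertices close to its members.
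At any moment, at most $|A|/t$ vertices of $A_1$ have been discarded.
By~\eqref{eq:robust}, at least $(t^{21}/2-t^{20})|A|$ edges remain, so there remains a subgraph $G$ of minimum degree at least $t^{20}$.
Choose $2k$ vertices $a_i,a_i'$ of $G$ without close or impure pairs, none of which sees the $G$-neighborhood of another.
This is possible, since the forbidden pairs form a digraph with outdegrees at most $3t^{17}$.
Each $a_{ij}$ can then be chosen among the $G$-neighbors of $a_i$: the adjacency conditions exclude at most $3/20$ of them, and the vertices already chosen exclude at most $3t^{18}$.
By construction, $f_a(b)<0.1$ for any two distinct vertices $a,b$ of the union of the blocks.

We say that a copy \emph{contains} a block if the subgraph of $H$ induced by the cells of the block embeds into the copy as an induced subgraph, with types preserved.
This depends only on the restriction to $B$ of an isomorphism from the copy to $H$.
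So there are at most $n^{|B|}$ possibilities for the set of contained blocks.
Put $s=\lceil|B|\log_2n\rceil+2$, and select each block independently with probability $1/2$.
With positive probability, at most $L/2$ blocks are selected, and every copy that contains all selected blocks contains all but at most $s$ blocks.
Fix such a selection.

Call the vertices of the unselected blocks \emph{free}.
Pin, as in $H$, the types of all other vertices outside $B$ and, for each selected block, all pairs inside the union of its cells.
Consider a copy in this face.
An unselected block is called \emph{exact} if the copy contains it and each of its types occurs on exactly one free vertex.
For a contained unselected block, each of its types occurs on at least one free vertex, since the pinned vertices of this type are one short of a cell.
Counting the free vertices, we see that at most $s+sz<L/2$ unselected blocks are not exact.
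Thus an exact block exists.
Its embedding is onto the set of all vertices of its types.
As the block has no impure pairs, its $z$ free representatives are joined exactly as in $H$.

A \emph{fault} is either a free vertex whose type occurs in no block, or a pair of free vertices that have the types of two distinct vertices of one block but a different adjacency.
Choose a copy $H^*$ in the face with the greatest number of disjoint faults, and pin the types and adjacencies in these faults.
In the new face, no copy has a fault on the remaining free vertices, and these vertices may be permuted arbitrarily.
In $H^*$ they include the representatives of an exact block $\{a_i,a_i',a_{ij}\}$.

For two vertices $a,b$ of this block, the function
\[
(1-f_b(a))\,f_a(v)+(1-f_a(b))\,f_b(v)
\]
is linear in the edges from $v$ to $B$, and its coefficients have a common denominator at most $n^2$.
It equals $1-f_a(b)f_b(a)\ge0.99$ on the types of $a$ and $b$, and it is at most $0.2$ on all other types occurring in the blocks.
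Choose remaining free vertices $v_i$ and $v_{ij}=v_{ji}$.
By maximizing a sum of such functions, we require that $v_i$ has the type of $a_i$ or $a_i'$, and that $v_{ij}$ has the type of $a_{ij}$ or $a_{ji}$.
All combinations occur, by permuting vertices of $H^*$.

Let $x_i=1$ if $v_i$ has the type of $a_i$, and $x_i=0$ otherwise.
On the last face, $x_i$ is an affine function of one edge from $v_i$ to $B$.
The edge $v_iv_{ij}$ is present if and only if $x_i=1$ and $v_{ij}$ has the type of $a_{ij}$.
Given a graph $([k],E)$, put the weight $2$ on $v_iv_{ij}$ and $v_jv_{ij}$ for each $ij\in E$, and subtract $\sum_ix_i$.
The maximum equals $2|E|$ minus the vertex cover number.
\end{proof}

We turn to the sparse case.
Let $U$ be the set of vertices of degree greater than $b$ in a graph $G$.
The sum of the degrees over $U$ is maximal exactly for those copies in which $U$ is again the set of such vertices.
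Hence $\SUB(G[U])$ and $\SUB(G-U)$ are projections of a face of $\SUB(G)$.
The same holds for any union of components of $G$: we pin all pairs meeting the other components.

Let $K\ge k$ and $L=24K$.
Let $\Pi$ be a graph isomorphic to a subgraph of $G$.
A graph $F$ is called \emph{present} if the disjoint union $\Pi\sqcup F$ is isomorphic to a subgraph of $G$, and \emph{absent} otherwise.
If we add new components to $\Pi$, absent graphs remain absent.
We call $\Pi$ \emph{stable} for a family $\mathcal L$ if every disjoint union of at most $L$ present members of $\mathcal L$, with repetitions, is present.
Any $\Pi$ can be \emph{stabilized} by adding at most $L|\mathcal L|$ members of $\mathcal L$.
Indeed, if some such union is absent, add its members one by one until the next one is absent.
This increases the number of absent members of $\mathcal L$.

A \emph{switch} is a graph whose edges are divided into sets $E_*,E_0,E_1$, with $E_0,E_1$ nonempty, that has the following properties.

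1) Both \emph{states}, that is, the graphs formed by $E_*\cup E_0$ and by $E_*\cup E_1$, are present.

2) Say that $e\in E_0$ and $f\in E_1$ \emph{conflict} if the graph $E_*\cup\{e,f\}$ is absent.
The conflicts form a connected graph on $E_0\cup E_1$.

3) There are three pairwise nonadjacent leaves, the \emph{ports}, whose edges lie in $E_0\cup E_1$.
A state becomes absent if $K$ new leaves are attached to any port that it contains.

\begin{proposition}
\label{prop:switch}
Suppose that there is a switch, and that $\Pi$ is stable for the graphs obtained from its states by attaching at most $K$ leaves to each port.
Then positive one-in-three satisfiability with $k$ clauses reduces to $\MAX(G)$.
\end{proposition}

\begin{proof}
Choose a maximal triple $(q_1,q_2,q_3)$ such that both states remain present when $q_i$ leaves are attached to the $i$-th port, $i=1,2,3$.
We call these two graphs the \emph{full states}.
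For a variable with $d$ occurrences, take a chain of $2d-1$ switches, in which consecutive switches share alternately their second and their third port.
The odd members of the chain correspond to the occurrences.
For each clause, identify the first ports of its three occurrences.
After the identifications, attach $q_i$ leaves to every port with number $i$.
There are at most $6k$ switches, so by stability the construction and $\Pi$ can be drawn disjointly on the vertex set of $G$.
Pin the edges of $\Pi$, of all sets $E_*$, and of the attached leaves.

In this face, no copy contains an absent graph outside $\Pi$.
So it contains at most one edge of each conflicting pair.
Require equality.
By~2), each switch is then in exactly one of its two states.
A shared port cannot be used by two switches, because this would give a full state with an additional leaf at a port.
Require that each shared port is used exactly once.
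Then consecutive switches of a chain are in opposite states, and we obtain a satisfying assignment.

Conversely, a satisfying assignment prescribes a disjoint union of full states and of stars at the unused ports.
These stars are subgraphs of full states, and the union has at most $24k$ members.
By stability, some copy contains this union together with $\Pi$.
It meets all the requirements.
\end{proof}

Denote by $\nu(G)$ the greatest number of disjoint three-vertex paths in $G$.
The removal of a maximal such family leaves degrees at most~1, hence $\nu(H)\ge\delta(H)/3$.

\begin{proposition}
\label{prop:degree}
There is an absolute constant $C'$ with the following property.
If all degrees of $G$ are at most $K$ and $\nu(G)\ge K^{C'}$, then positive one-in-three satisfiability with $k$ clauses reduces to $\MAX(G)$.
\end{proposition}

\begin{proof}
The last requirement in~3) holds by the bound on the degrees.
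We first describe one switch.
Suppose that $d\ge2$, the star $K_{1,d+1}$ is absent, and $T\sqcup K_{1,d}$ is present.
Suppose also that $T$ has a leaf $v$ whose neighbor $w$ has degree $d$, and that $T$ becomes absent when $d-1$ leaves are attached to $v$.
Attach to $v$ the greatest number $j\le d-2$ of leaves for which $T$ remains present.
Let $E_0=\{vw\}$, and let $E_*$ consist of the other edges of this graph.
Let $E_1$ consist of two new pendant edges at $v$ and one at $w$.
Each of them conflicts with $vw$, and the second state is $T\sqcup K_{1,j+2}$.
So we have a switch.

Suppose that $G$ has $2L$ components $K_{d,d}$ for some $d\ge2$.
Pass to their union, take $\Pi$ empty, and let $T$ be the spanning tree of $K_{d,d}$ with two vertices of degree $d$.
The states of the above switch have at most two components, so Proposition~\ref{prop:switch} applies.
From now on we assume that there are fewer than $2L$ such components for each $d\ge2$.

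For a spanning subgraph $F$ of $K_{d,d}$, let $F^*$ be obtained by attaching leaves to the vertices of $F$ until all their degrees equal $d$.
Start with an empty $\Pi$ and proceed as follows.

(i) Let $d$ be the greatest number for which $K_{1,d}$ is present.
Add copies of $K_{d,d}$ to $\Pi$ until $K_{d,d}$ is absent, and put $F=K_{d,d}$.

(ii) Stabilize $\Pi$ for the family consisting of $K_{1,d}$ and all graphs obtained from $(F-e)^*$ or $(F-e)^*\sqcup K_{1,i}$, where $e\in F$ and $i\le d$, by attaching at most $K$ leaves to each of at most three vertices.
If $K_{1,d}$ is now absent, go to~(i).
Otherwise, if some $(F-e)^*$ is absent, replace $F$ by $F-e$ and repeat~(ii).
Otherwise, stop.

Step~(ii) is performed $O(K^3)$ times and adds $K^{O(1)}$ vertices in total.
Consider an embedding of the current $\Pi$ into $G$.
A copy of $K_{d,d}$ from step~(i) was added when $K_{1,d+1}$ was absent.
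So all other edges of $G$ incident with it lead to parts of $\Pi$ that were added earlier.
In particular, no two of these complete bipartite graphs are adjacent.
Each of them is therefore a component of $G$ or is adjacent to a vertex added in step~(ii).
Thus $\Pi$ has $K^{O(1)}$ vertices as long as $d\ge2$.
For large $C'$ this is less than $\nu(G)$, so $K_{1,2}$ stays present and $d\ge2$ throughout.

At the end, $F^*$ is absent and all $(F-e)^*$ are present.
The graph $F$ has an edge, since the union of $2d$ stars $K_{1,d}$ is present by stability.
If an edge $e$ has an end of degree $1$ in $F$, we use the switch described above, with $T=(F-e)^*$ and with $w$ the other end of $e$.
Otherwise $F$ contains an even cycle, and hence two disjoint edges $e,f$.
Let $E_*$ consist of the other edges of $F^*$.
Let $E_0$ consist of $e$ and a new pendant edge at each end of $f$.
Let $E_1$ consist of $f$ and a new pendant edge at each end of $e$.
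The states are $(F-f)^*$ and $(F-e)^*$.
The edges $e$ and $f$ conflict with each other, and each conflicts with the new edges at its own ends.
So we again have a switch, and Proposition~\ref{prop:switch} applies.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma~\ref{lem:sparse}}]
Put $\Delta=2t^{22}$.
Removing vertices of least degree one by one, we can orient $H$ with outdegrees at most $\Delta$.
Let $U_b$ be the set of vertices of degree greater than $b$.
Among the first $\lceil\log_2n\rceil+2$ positive multiples of $\Delta+4$ there is a number $b$ with $|U_b|\le2|U_{b+\Delta+4}|$.
Put $U=U_b$ and $K=32b^4=t^{O(1)}$.
Each vertex of $U_{b+\Delta+4}$ forms a star with $b+4$ of its in-neighbors, and each vertex lies in at most $\Delta+1$ of these stars.
Hence $H$ has at least $|U|/(4b^2)$ disjoint stars $K_{1,b+4}$.

Remove from each of the graphs $H$ and $H[U]$ its vertices of degree greater than $K$.
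If one of the resulting graphs has $\nu\ge K^{C'}$, we apply Proposition~\ref{prop:degree}.
Otherwise,
\[
|U|\ge\nu(H)-K^{C'},\qquad \nu(H[U])\le K^{C'}+b|U|/K.
\]
Let $P$ be the three-vertex path with $b$ leaves attached to each vertex.
Take $G=H$, and let $\Pi$ be a union of the greatest possible number of disjoint copies of $P$.
This number is at most $\nu(H[U])$, and $P$ is now absent.
A \emph{double star} $S_{i,j}$ is an edge with $i$ and $j$ leaves attached to its ends, $i,j\ge0$.
Stabilize $\Pi$ for all graphs obtained from a disjoint union of at most two double stars with $i,j\le b+3$ by attaching at most $K$ leaves to each of at most three vertices.
Then $\Pi$ has at most $|U|/(8b^2)+K^{O(1)}$ vertices.
As $\nu(H)\ge t^C/3$, this is less than $|U|/(4b^2)$ for large $C$.
So $K_{1,b+4}$ is present.

If $S_{b+3,b}$ is present, let $T=S_{b+3,b}$, rooted at the vertex with $b+3$ leaves.
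Otherwise let $T=K_{1,b+4}$, rooted at its center.
Attaching $b$ leaves to a leaf $v$ at the root gives a graph containing $P$ in the first case, and gives $S_{b+3,b}$ in the second.
In both cases this graph is absent.
Attach to $v$ the greatest number $j<b$ of leaves for which $T$ remains present.
Add a second copy $T'$ of $T$ with the root $v$, using these $j$ leaves as leaves at its root.
Let $E_0$ consist of the edge from $v$ to the root of $T$.
Let $E_1$ consist of the edges of $T'$ at $v$ other than those $j$ edges, and let $E_*$ consist of all remaining edges.

By the choice of $j$, every edge of $E_1$ conflicts with the edge of $E_0$.
Each state is a union of at most two present members of our family, so it is present.
At least three edges of $E_1$ are pendant, and their leaves satisfy~3).
Thus we have a switch, and Proposition~\ref{prop:switch} applies.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:main}}]
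We may assume that $\varepsilon\le1$.
Put $c=\varepsilon/(2C^2)$, so that $t^C\le n^\varepsilon$ for large $n$.
If some $t$-set has density in $[0.01,0.99]$, we apply Lemma~\ref{lem:dense}.
Suppose that there is no such set.
Replacing one vertex changes the density by at most $2/t$.
Hence either all $t$-sets have density less than $0.01$, or all have density greater than $0.99$.
Passing to the complement preserves $\delta(H)$ and replaces $\MAX(H)$ by an equivalent problem.
So we may assume the former, and then Lemma~\ref{lem:middle} or Lemma~\ref{lem:sparse} applies.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:easy}}]
Passing to the complement if necessary, we find a set $S$ of bounded size such that $H-S$ consists of isolated edges and vertices.
Try all injections of $S$ into $K_n$.
Color each edge of $H-S$ by the pair of neighborhoods of its ends in $S$.
Join every two remaining vertices of $K_n$ by parallel edges, one for each way of placing a colored edge on them.
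For each isolated vertex of $H-S$, add a new vertex joined to all remaining vertices.
Give each edge the total weight that the corresponding placement contributes.
Copies of $H$ correspond to perfect matchings with a prescribed number of edges of each color.
There are boundedly many colors, so these numbers and the weight can be written as the digits of one polynomially bounded integer.
The existence of a perfect matching of a given polynomially bounded weight is decided in randomized polynomial time~\cite{MVV}.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:cor}}]
(a) If a graph is regular of degree $d\ge2$ and the removal of $S$ leaves degrees at most~1, then $(n-|S|)(d-1)\le|S|d$.
Applying this to $H_n$ and to its complement, we get $\delta(H_n)\ge n/3$.
It remains to use Theorem~\ref{thm:main}.

(b) For bounded $\delta$ we use Theorem~\ref{thm:easy}.
If $\delta(H)\ge3s$, then $H$ and its complement each have $s$ disjoint three-vertex paths.
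Their vertices induce a graph with at least $3s$ and at most $6s$ vertices and with $\delta\ge s$.
Thus a hereditary class with unbounded $\delta$ contains such a graph for every $s$.
By Theorem~\ref{thm:main}, a randomized polynomial algorithm for this class would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proof}

\end{document}
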